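# The Cost of Equivariance in Single-Pass Heterogeneous DAG Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-pass neural scheduler scores every task-pool pair once and leaves the rest to a generation map. Zhou et al. proved that a skip action with a decreasing score makes an optimal schedule reachable for suitable scores. Their network is permutation equivariant, however, so tasks exchanged by an automorphism receive equal scores. We quantify the resulting loss for $n$ tasks, at most $p$ pools and a fixed number of resource types. Under greedy decoding with ties broken by task index, the best equivariant scores with the best non-increasing skip rule have worst-case makespan ratio $\Theta(\min\{p,\sqrt n\})$ whenever $p\ge\log n$. On one pool the ratio is still $\Omega(\log n/\log\log n)$. Sampling does not remove the loss. For each fixed $\varepsilon\in(0,1/4)$ there are instances on which all such scores and skip rules lose a factor $\Omega(\min\{p,n^{1/4-\varepsilon}\})$, except with probability $\exp(-\Omega(n^{1/4-\varepsilon}))$. Finally, on large instances with $p$ unit-capacity pools, equivariant scores with an arbitrary skip sequence can be asymptotically no better than running one task at a time.

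## I. Introduction

Query engines and compilers schedule directed acyclic graphs (DAGs) of tasks on pools with limited capacities, and they have little time to do so. Single-pass learned schedulers [1], [2] meet this constraint by calling a network only once. The network assigns static scores, and a generation map turns the scores into start times.

The usual generation map, list scheduling, may miss every optimal schedule because it never waits deliberately. The WeCAN scheduler of Zhou et al. [1] adds a skip action whose score decreases with the step count. By [1, Theorem 1], every instance then has scores for which greedy decoding is optimal. Under sampling, an optimal schedule has positive probability for all scores.

This guarantee treats the scores as free variables. In the scheduler they come from a network that ignores the names of tasks, so identical copies of a job are scored identically. It is not obvious that this matters, since the generation map breaks symmetry itself: it dispatches one task at a time, it can sample, and its skip score changes at every step. We show that these mechanisms are insufficient. The guarantee of [1] cannot be extended from the generation map to the whole scheduler, even up to a subpolynomial factor. Our lower bounds use one resource type and hold for every equivariant network, whatever its size or training.

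(1) *The worst-case ratio of greedy decoding.* With a fixed number of resource types, a non-increasing skip score and ties broken by index, the best equivariant scores lose a factor $\Theta(\sqrt n)$. The hard instance is a set of identical chains. With at most $p$ pools, we determine the ratio up to a constant for $p\ge\log n$, and up to a factor $O(\log\log n)$ for every $p$ (Theorem 1). A loss of $\Omega(n^{1/3})$ remains however ties between tasks are broken (Proposition 7).

(2) *A polynomial lower bound for sampling.* With a non-increasing skip score, even the best of $\exp(cn^{1/4-\varepsilon})$ samples can lose a factor $\Omega(n^{1/4-\varepsilon})$, for a constant $c=c(\varepsilon)>0$ (Theorem 2).

(3) *A sharp barrier for general skip sequences.* Suppose the skip score may rise, and all scores may be recomputed from the pool states at every step, provided symmetric tasks keep equal scores. With $p$ unit-capacity pools the ratio still approaches the trivial bound $p$, and it is $\Omega(\log n)$ in terms of $n$ (Theorem 3).

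These are worst-case results. They do not contradict the theorem or the experiments of [1].

### A. Related Work

Equivariant networks are known to be unable to output the asymmetric optimal solutions of some integer programs, and feature augmentation has been proposed as a remedy [3], [4]. Sato et al. [5] determine approximation ratios of graph neural networks for covering and matching problems through local algorithms. Lin et al. [6] define a price of symmetry for multi-agent planning. In these works the solution itself is constrained by symmetry or locality. Here only the scores are symmetric. They may depend on the whole instance, and they feed a sequential decoder whose outputs are typically asymmetric.

For $p$ machine types, losses of order $p$ are known for arbitrary list schedules [7], for online schedulers [8], and for priorities that ignore the precedence graph [9]. Those bounds rely on a bad list or on hidden structure. Our schedulers see the entire graph, choose their scores optimally and may idle. We know of no earlier approximation lower bound for this class.

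We borrow several ideas. Starving an exclusive task by overlapping shared ones is the readers-writers phenomenon [10]. Delaying a chain of heavy tasks by long light tasks is familiar from bad examples for list scheduling [11], [12]. Our single-pool instance has a multiscale layout like the example in [13]. The upper bounds combine an averaging argument with the dyadic batching of [13], an area argument in the style of [11], and the support argument of [14].

### B. Organization

Section II defines the generation map and equivariant scores. Section III treats greedy decoding, Section IV sampling, and Section V general skip rules. Section VI lists what remains open.

## II. Preliminaries

### A. Heterogeneous Scheduling Problem

An instance $\mathcal P=(V,E,\mathcal C,t,\rho,\lambda,K_{acc})$ has a DAG $(V,E)$ on $n$ numbered tasks and a set $\mathcal C$ of $p$ pools. Task $v$ has base time $t(v)>0$ and demand $\rho(v)\in\mathbb R^r_{\ge0}$. Pool $c$ has capacity $\lambda(c)\in\mathbb R^r_{\ge0}$. The pair $(v,c)$ is an *action* if $K_{acc}(v,c)>0$ and $\rho(v)\le\lambda(c)$, and its duration is $t(v,c)=t(v)/K_{acc}(v,c)$. Every task has at least one action.

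A schedule runs each task without interruption on one pool, after its predecessors complete and within the capacities. We write $f$ for its makespan and $\mathrm{OPT}$ for the least makespan.

An instance is *dedicated* if $r=1$, $K_{acc}\in\{0,1\}$, each task has exactly one compatible pool, and all durations are integers. All our lower-bound instances are dedicated, so their start times are integers. They extend to any $r$ by adding zero demands.

### B. Skip-Extended Generation

The generation map of [1, Algorithm 2] keeps a clock, initially $0$. A task is *ready* if it has not started and its predecessors have completed. An action $(v,c)$ is *eligible* if $v$ is ready and fits in the unused capacity of $c$. Taking it, a *dispatch*, starts $v$ on $c$. The *skip* action is eligible exactly when some task is running, and it moves the clock to the next completion time.

At step $k=0,1,\dots$, the action $(v,c)$ has a static score $u(v,c)$ and skip has a score $z_k$. In [1],
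$$z_k=\log\bigl(\alpha e^{-\gamma k/(2n)}+\beta\bigr),\qquad \alpha,\beta,\gamma>0. \tag{1}$$
Sections III and IV allow every non-increasing sequence $(z_k)$.

- *Sampling mode* draws an eligible action with probability proportional to its *weight*, the exponential of its score.
- *Greedy mode* takes an eligible action of highest score. A tie with skip goes to the dispatch. Unless stated otherwise, a tie between dispatches goes to the lowest task index, then the lowest pool index.

We let the rollout continue with skips until all tasks complete, so it has at most $2n$ steps. The steps at one clock value form a *round*. Every round ends with a skip.

### C. Equivariant Scores

An *automorphism* is a permutation of $V$ that preserves $E$, $t$, $\rho$, and $K_{acc}(\cdot,c)$ for every pool $c$. The automorphisms partition $V$ into *orbits*.

**Definition 1.** Scores are *invariant* if $u(v,c)$ depends only on $c$ and the orbit of $v$. A scoring rule is *equivariant* if renumbering the tasks renumbers the scores in the same way and leaves $(z_k)$ unchanged.

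An equivariant rule outputs invariant scores. Conversely, a choice of invariant scores for one instance in each isomorphism class extends to an equivariant rule. We do not require equivariance under renaming of pools.

WeCAN reads task attributes, capacities, compatibility coefficients and longest-path distances. It processes them by shared perceptrons, attention and averaging, all of which commute with renumbering the tasks. In exact arithmetic it is therefore equivariant for all parameter values.

## III. Symmetry-Induced Gaps in Greedy Mode

### A. Identical Chains

On a dedicated instance we write $u(v)$ for the score of the only action of $v$. Task $v$ is *active* in a round if $u(v)\ge z_k$ at the last step $k$ of that round. An active task stays active, since $(z_k)$ is non-increasing. A task is *forced* if it starts in a round in which it is not active.

**Proposition 1 (Greedy rounds).** *The following hold however ties between dispatches are broken.*

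*(G1) At the end of a round, no active task is eligible.*

*(G2) A forced task is dispatched when nothing is running, has the highest score among the ready tasks, and runs alone until it completes.*

*Proof.* (G1) holds because skip was chosen. A forced task scores below skip at every step of its round, so skip was ineligible when it was dispatched. Hence nothing was running and every ready task was eligible. All ready tasks therefore score below skip throughout this round, and the next action is a skip. ∎

Let $\mathcal R(m,p)$, with $m\ge2$, have $p$ pools of capacity $m$ and $m$ disjoint chains with positions $1,\dots,2p$. Positions $2j-1$ and $2j$ run on pool $j$.

- An odd position holds a *light* task, of duration $2$ and demand $1$.
- An even position holds a *heavy* task, of duration $1$ and demand $m$.

The orbits are the positions. We number the tasks in increasing order of position. Starting chain $i$ on pool $j$ at time $3(i+j-2)$ gives
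$$\mathrm{OPT}\le3(m+p-1). \tag{2}$$

**Proposition 2 (Failure of pipelining).** *On $\mathcal R(m,p)$, for all invariant scores and all non-increasing $(z_k)$, Greedy mode never runs more than three heavy tasks at once. Hence $f\ge mp/3$.*

*Proof.* Position $x$ *beats* position $y$ if it has a higher score, or the same score and $x<y$. This is the total order that Greedy mode uses. A chain *occupies* the position of its first uncompleted task. Finished chains occupy an extra position $2p+1$, which every other position beats.

*(a) When a forced task completes, at most three positions are occupied.* Consider the moment at which it starts. Let $x$ be the smallest occupied position, and let $y$ be the worst of the positions $1,\dots,x$. Let $y'$ be the first position after $y$ that $y$ beats. Then $y'>x$.

By (G2), $x$ is not active. Neither are $y$ and $y'$, so every earlier start at these two positions was forced. At every earlier forced start, some chain had a ready task at a position at most $x$, and that position beats $y'$. Hence no task at $y'$ has started, and all chains lie in $[y,y']$.

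Every position strictly between $y$ and $y'$ beats $y$. A forced start at $y$ is therefore possible only when no chain lies strictly between them. Thus at most one chain lies strictly between them now. If there is one, the present forced task belongs to it. Otherwise at most two positions are occupied, and the forced task moves one chain. Both cases prove (a).

*(b) Runs.* Forced tasks run alone, so it suffices to consider a *period*, a maximal time interval in which no forced task runs. At its first moment $t_0$, nothing is running and at most three positions are occupied. Every task started in the period is active.

A *run* is a maximal sequence of back-to-back heavy tasks on one pool in the period. For a run $Q$ on pool $j$, let $\tau(Q)$ be the last time in the period, before $Q$ begins, at which a light task starts on pool $j$. If $\tau(Q)$ exists, then $Q$ begins no earlier than $\tau(Q)+2$.

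Between consecutive runs on a pool, some light task starts there. Otherwise the pool would be idle after the first run while the first task of the second was ready and active, contradicting (G1). Hence only the first run on a pool can lack $\tau(Q)$, and $\tau$ strictly increases along the runs of a pool.

All light tasks of a pool fit together. So (G1) gives two facts about $\tau=\tau(Q)$.

- Every light task of pool $j$ that is ready by time $\tau$ has started by time $\tau$.
- No heavy task on pool $j-1$ completes at time $\tau+1$. A light task is still running on pool $j$ at that time, so the successor would start at once, contradicting the choice of $\tau$.

*(c) Parents.* If $\tau(Q)$ exists, pick a light task that starts on pool $j$ at that time. If it was not ready at $t_0$, its predecessor lies in a run on pool $j-1$, which we call the *parent* of $Q$. The completion times in a run are consecutive integers. By the second fact, the parent ends by $\tau(Q)$, before $Q$ begins.

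By the first fact, the task picked for any later run on pool $j$ becomes ready after $\tau(Q)$. That later run therefore has a parent, and its parent ends after $\tau(Q)$. Hence distinct runs have distinct parents.

A run without a parent is of one of two kinds. If $\tau(Q)$ does not exist, position $2j$ is occupied at $t_0$. If the picked task was ready at $t_0$, position $2j-1$ is occupied at $t_0$. Each pool has at most one run of each kind, so at most three runs lack a parent.

The parent relation thus splits the runs into at most three sequences, and the runs in one sequence are disjoint in time. At most three heavy tasks run at once, and their total duration is $mp$. ∎

For $m=p$, the instance has $2p^2$ tasks, and (2) gives $f/\mathrm{OPT}\ge p/18$. The numbering matters only when different positions have exactly equal scores.

### B. A Single Pool

Symmetry has an unbounded cost even without heterogeneity. Fix an integer $b\ge4$ and one pool of capacity $2$. Let $J_0$ be one task of duration $1$ and demand $1$. For $1\le\ell\le b$, the graph $J_\ell$ consists of the following.

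- There are $b$ copies of $J_{\ell-1}$ in series, with a *separator* of level $\ell$ between consecutive copies. A separator follows all tasks of the copy before it and precedes all tasks of the copy after it. It has duration $1$ and demand $2-\frac32\,3^{-\ell}$.
- There are two *twins* of level $\ell$, with no edges inside $J_\ell$. Each has duration $b^\ell-1$ and demand $3^{-\ell}$.

The instance $J_b$ has at most $3b^b$ tasks. Exchanging two twins is an automorphism.

**Proposition 3 (Gap on one pool).** *On $J_b$, for all invariant scores and all non-increasing $(z_k)$, Greedy mode gives $f\ge(b/7)\,\mathrm{OPT}$, however ties between dispatches are broken.*

*Proof.* At most one copy of each $J_\ell$ is in progress at any time. Tasks other than separators thus use less than $1+2\sum_{\ell\ge1}3^{-\ell}=2$ in total, so only a running separator can block them.

*(a) The optimum.* Run the two twins of each copy one after the other, alongside its series part. By induction, $J_\ell$ takes time $2b^\ell-1$. A separator of level $\ell$ overlaps at most one twin of each level $i\ge\ell$, and these use less than $\frac32\,3^{-\ell}$. The schedule is feasible, so $\mathrm{OPT}<2b^b$.

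*(b) The greedy schedule.* Consider a copy of $J_\ell$ whose first twin starts at time $\tau$. If this twin is forced, it runs alone for time $b^\ell-1$.

Otherwise both twins are active. By (G1), the second also starts at $\tau$ unless a separator is running. In that case it starts at $\tau+1$, because a copy of $J_0$ lies between any two separators. The twins then overlap for time at least $b^\ell-2$, and together they exclude every separator of level $\ell$.

In both cases, the time span of the copy contains an interval of length $b^\ell-2\ge b^\ell/2$ that is free of its level-$\ell$ separators. These separators cut the span into $b$ pieces, each containing a copy of $J_{\ell-1}$. If $S_\ell$ is the least span of a copy of $J_\ell$, then
$$S_\ell\ge(b-1)S_{\ell-1}+b^\ell/2 .$$
Therefore $S_b/b^b\ge\frac b2\bigl(1-(1-1/b)^b\bigr)\ge\frac b2(1-1/e)$, which gives the claim. ∎

### C. Invariant Scores from Batch Plans

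We now turn to general instances. A *batch plan* partitions the orbits into an ordered list of batches so that every edge goes to a later batch. It also gives each orbit a nonempty set of *allowed* pools on which its tasks can run. An *execution* of the plan processes the batches one after another. In each round it dispatches allowed actions of the current batch until none is eligible.

**Proposition 4 (Realization of plans).** *For every batch plan and every strictly decreasing sequence $z_0>\dots>z_{2n}$, there are invariant scores for which Greedy mode executes the plan, however ties are broken.*

*Proof.* In each batch, fix a strict priority order on the allowed (orbit, pool) pairs. The tasks of an orbit have the same durations and demands, and all are ready when their batch begins. The number of steps needed to complete a batch therefore does not depend on which task of an orbit is dispatched. Let $k_i$ be the total number of steps of the batches before batch $i$.

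Put $z_{-1}=z_0+1$. Give the allowed pairs of batch $i$ distinct scores in $(z_{k_i},z_{k_i-1})$, following their priority order. Give all other actions the score $z_{2n}-1$.

At a step $k$ with $k_i\le k<k_{i+1}$, the allowed actions of batch $i$ score above skip. Every other action on an unstarted task scores below skip. If nothing is running, batch $i$ has an unstarted task, so one of its allowed actions is eligible. Induction on the steps completes the proof. ∎

**Proposition 5 (Upper bounds).** *Every instance has a batch plan whose executions satisfy*
$$f/\mathrm{OPT}\le\min\bigl\{\,4rp+2\lceil\log_2n\rceil+4,\ \ (8r+3)\lceil\sqrt n\,\rceil\,\bigr\}.$$

*Proof.* Fix an optimal schedule and put $T=\mathrm{OPT}$. Define the *area* of an action by $a(v,c)=t(v,c)\sum_{l=1}^r\rho_l(v)/\lambda_l(c)$, with $0/0=0$. The optimal schedule places area at most $rT$ on each pool.

*(a) Averaging.* For an orbit $O$, let $s_O$, $d_O$ and $a_O$ be the average start time, duration and area of its tasks in the optimal schedule. Put $I_O=[s_O,s_O+d_O)\subseteq[0,T)$.

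Suppose an edge goes from $O$ to $O'$. Averaging its precedence constraint over all automorphisms gives $s_O+d_O\le s_{O'}$. Thus any choice of points $y_O\in I_O$ strictly increases along edges. We obtain a valid plan whenever each batch consists of orbits with the same point and the batches are sorted by their points.

*(b) Batches with one allowed pool per orbit.* Let $D$ bound the durations in such a batch, and let $A$ bound its area on each pool. We claim that it takes time at most $D+2A$.

Fix a pool, measure time from the start of the batch, and let the pool finish at time $t_1$. It is busy throughout $[0,t_1)$. Let $R(\tau)$ be its load at time $\tau$, normalized by capacity and summed over the resources. For $0\le\tau<t_1-D$, a task running at $\tau+D$ started after $\tau$, so it did not fit at $\tau$. Hence $R(\tau)+R(\tau+D)>1$. Integration gives $t_1-D\le2A$.

*(c) The first bound.* By averaging, each orbit $O$ has a task whose duration in the optimal schedule is at most $2d_O$ and whose area is at most $2a_O$. Allow only the pool of that task. The total area is then at most $2rpT$.

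Give the point $0$ level $0$, and give the odd multiples of $T/2^\ell$ level $\ell\ge1$. Let $y_O$ be a point of least level in $I_O$, and form one batch for each point used. If $y_O$ has level $\ell\ge1$, then $d_O\le T/2^{\ell-1}$, and there are $2^{\ell-1}$ points of that level.

Each of the levels $0,\dots,\lceil\log_2n\rceil$ therefore contributes at most $T$ to $\sum_B\max_{O\in B}d_O$, where $B$ ranges over the batches. The deeper batches number at most $n$ and contribute at most $T/n$ each. Summing (b) over all batches gives the first bound.

*(d) The second bound.* Put $N=\lceil\sqrt n\,\rceil$. An orbit with $d_O<T/N$ forms its own batch, on a pool where its duration is at most $d_O$. Some task is always running, so these batches take total time at most $nT/N\le NT$.

For every other orbit, choose $y_O$ to be a multiple of $T/N$. This gives at most $N$ groups. It remains to process one group in time $(8r+2)T$.

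Put $A_{O,c}=|O|\,a(v,c)$ for $v\in O$. Over the pairs $(O,c)$ of the group that the optimal schedule uses, consider the system
$$\phi\ge0,\qquad \sum_c\phi_{O,c}=1,\qquad \sum_OA_{O,c}\,\phi_{O,c}\le rT .$$
All these pairs have duration at most $T$, and the fractions used by the optimal schedule are a solution. Take a solution of minimal support, and view the support as a bipartite graph on orbits and pools.

No component has more edges than vertices. Otherwise a nonzero perturbation on that component would preserve all the sums, and we could follow it until a variable vanished. Hence each edge can be assigned to one of its endpoints so that every vertex *owns* at most one edge.

The first batch of the group consists of the orbits that own an edge $(O,c)$ with $\phi_{O,c}\ge1/2$. Only this pool $c$ is allowed for $O$. The area on each pool is at most $2rT$, so by (b) the batch takes time at most $(4r+1)T$.

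The remaining orbits form the second batch. For such an orbit $O$, allow the pools that own an edge to $O$. These edges carry total $\phi$-value at least $1/2$, and no pool is allowed for two orbits. If $O$ has zero demand, all its tasks start at once.

Otherwise take $v\in O$, and let $\nu\ge1$ be the largest number of tasks of $O$ that fit on an allowed pool $c$. Since $2\nu$ of them do not fit, $\nu\,a(v,c)/t(v,c)>1/2$. While $O$ has unstarted tasks, pool $c$ starts $\nu$ of them at every multiple of $t(v,c)$. If a task of $O$ were unstarted after time $4rT$, pool $c$ would have started at least
$$\frac{4rT\,\nu}{t(v,c)}>\frac{2rT\,|O|}{A_{O,c}}\ge2|O|\,\phi_{O,c}$$
tasks. The sum over the allowed pools exceeds $|O|$, a contradiction. So this batch also takes time at most $(4r+1)T$. ∎

### D. The Worst-Case Ratio

Fix $r$. For an instance, take the least value of $f/\mathrm{OPT}$ that Greedy mode attains with invariant scores and a non-increasing skip sequence. Let $\Gamma(n,p)$ be the supremum of this value over instances with at most $n$ tasks and at most $p$ pools.

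**Theorem 1.** *With constants depending only on $r$:*

1. *$\Gamma(n,p)=\Omega\bigl(\min\{p,\sqrt n\}+\log n/\log\log n\bigr)$.*
2. *$\Gamma(n,p)=O\bigl(\min\{p+\log n,\sqrt n\}\bigr)$, and this is attained with rule (1) for any fixed $\alpha,\beta,\gamma>0$.*

*In particular, $\Gamma(n,p)=\Theta(\min\{p,\sqrt n\})$ for $p\ge\log n$.*

*Proof.* For (1), put $p'=\min\{p,\lfloor\sqrt{n/2}\rfloor\}$ and apply Proposition 2 to $\mathcal R(p',p')$ if $p'\ge2$. Then apply Proposition 3 with the largest $b$ such that $3b^b\le n$. Statement (2) follows from Propositions 4 and 5. ∎

Like [1, Theorem 1(3)], the upper bound asserts that suitable scores exist. It does not assert that a particular network learns them.

## IV. Symmetry-Induced Gaps in Sampling Mode

Sampling can spread out identical tasks by giving each a small chance to start in each round. The next instance penalizes both small and large chances. It can be traversed quickly only while the skip score is falling.

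### A. Visits and Stalls

The instance $\mathcal H(m,p,g)$ has $p$ pools of capacity $2mg$ and $m$ copies of a job with $p$ stages. Stage $j$ runs on pool $j$. The tasks of one copy in one stage form a *visit*, and all of them precede the next visit of that copy. For $x=1,\dots,g$, a visit contains

- a *probe* $e_x$, of duration $1$ and demand $1$;
- a *long* task $l_x$, of duration $g$ and demand $1$;
- a *heavy* task $h_x$, of duration $1$ and demand $2mg$.

Its edges are $e_x\to h_x$ and, for $x<g$, $h_x\to e_{x+1}$ and $h_x\to l_{x+1}$. A ready long task is eligible unless a heavy task is running on its pool. Under invariant scores, all copies of $l_x$ in one stage have the same score.

A visit can be done in time $3g$ by running all probes and heavy tasks first and then all long tasks together. Pipelining the visits gives $\mathrm{OPT}\le3g(m+p-1)$.

In a rollout, a visit lasts from the time its first tasks become ready until its last task completes. Its steps are those taken during this half-open interval. *Window* $x$ opens when $e_x$ and $l_x$ become ready, and closes when $h_x$ is dispatched. A window is *stalled* if a long task of the same visit is dispatched while it is open. Given an integer $M\ge1$, a visit is *short* if it lasts less than $Mg$.

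**Proposition 6 (Short visits).** *In every rollout:*

1. *A short visit has fewer than $M$ stalled windows. Fewer than $M$ of its long tasks are dispatched while nothing is running.*
2. *At most $2M$ short visits of one stage contain any given time.*
3. *If at most $m/2$ visits of each stage are short, then $f/\mathrm{OPT}\ge pM/(6(m+p-1))$.*

*Proof.* A stalled window lasts at least $g$, because $h_x$ needs the whole pool, and the windows of a visit are disjoint. Long tasks dispatched while nothing is running are also disjoint in time. This proves (1).

The short visits containing a time $\tau$ lie in $[\tau-Mg,\tau+Mg]$. Each needs the whole pool for total time $g$, which proves (2).

For (3), some copy has at least $p/2$ visits that are not short. Hence $f\ge pMg/2$. ∎

We first use this instance to show that a polynomial loss in Greedy mode does not depend on how ties between tasks are broken.

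**Proposition 7 (Arbitrary ties).** *Let $p\le M$. The instance $\mathcal H(4M,p,2M)$ has at most $24M^3$ tasks. For all invariant scores and all non-increasing $(z_k)$, Greedy mode gives $f\ge(p/30)\,\mathrm{OPT}$ on it, however ties between dispatches are broken.*

*Proof.* The *switch* of a stage is the first round, if any, in which $l_x$ is active for at least $M$ indices $x$. A visit whose rounds all precede the switch has more than $M$ forced long tasks, so it is not short.

Now consider a visit that begins at or after the switch. For each active $l_x$, (G1) shows that $l_x$ has started by the end of the round in which $e_x$ starts. The visit thus has at least $M$ stalled windows and is not short.

Every short visit therefore contains the switch of its stage. Parts (2) and (3) of Proposition 6 give the bound. ∎

### B. The Lower Bound for Sampling

**Theorem 2.** *For every $\varepsilon\in(0,1/4)$ there is $c>0$ such that the following holds for all large $n$ and all $p\ge1$. There is a dedicated instance with at most $n$ tasks and at most $p$ pools on which, for all invariant scores and all non-increasing $(z_k)$, Sampling mode satisfies*
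$$\Pr\bigl[f<c\min\{p,n^{1/4-\varepsilon}\}\,\mathrm{OPT}\bigr]\le\exp(-c\,n^{1/4-\varepsilon}).$$
*This remains true if each $z_k\le z_{k-1}$ is chosen adaptively from the full history.*

*Proof.* Put
$$M=\lfloor n^{1/4-\varepsilon}\rfloor,\qquad F=\lceil n^{\varepsilon}\rceil,\qquad L=\lceil1/\varepsilon\rceil,$$
$$g=256FM^2,\qquad m=4(L+1)M,\qquad \theta=\frac{16M}{g}=\frac1{16FM}.$$
Replace $p$ by $\min\{p,M\}$ and use $\mathcal H(m,p,g)$. It has $3gmp=O(Ln^{1-3\varepsilon})$ tasks. For large $n$ this is at most $n$, and $g\le n\le F^L$. Write $q_k=e^{z_k}$ for the weight of skip.

*(a) Epochs.* Fix a stage. Let $w_x$ be the weight of $l_x$, and let $w$ be the $(g/2)$-th smallest of these $g$ weights. The *epoch* of step $k$ is the number of thresholds $\theta F^{-i}$, $0\le i\le L$, that are strictly smaller than $w/q_k$.

The epoch is known before the step, and it increases at most $L+1$ times. By invariance, all visits of the stage share the same epochs. We show that a short visit is unlikely to lie within one epoch.

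*(b) Calm tasks.* Fix a visit, and let $q^\circ$ be the skip weight at its first step. We classify each long task when it becomes ready.

- If the visit begins in epoch $0$, then $l_x$ is *calm* when $w_x\le w$.
- Otherwise, $l_x$ is *calm* when $w_x$, plus the weight of the earlier calm tasks of this visit that are still unstarted, is at most $\theta q^\circ$.

A visit beginning in epoch $0$ has at least $g/2$ calm tasks. A visit beginning in epoch $L+1$ has at least $g/2$ long tasks that are not calm, because $w>\theta q^\circ$. Hence a short visit within one epoch belongs to one of two events.

- $\mathcal E_1$: the visit is short, begins in an epoch at least $1$, and has at least $g/2$ long tasks that are not calm.
- $\mathcal E_2$: the visit is short, lies within one epoch at most $L$, and has at least $g/2$ calm tasks.

*(c) $\Pr[\mathcal E_1]\le2^{-M}$.* Call step $k$ *critical* if a window of the visit is open and not yet stalled, and the eligible long tasks of the visit have total weight at least $\theta q_k$. Let $X$ count the critical steps that dispatch one of these tasks. Let $Y$ count the critical steps that skip.

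At a critical step, the probabilities $P_X$ and $P_Y$ of these two outcomes satisfy $P_X\ge\theta P_Y$. The process
$$Z=2^{-X}(1+\theta/2)^Y$$
is therefore a supermartingale starting at $1$: its expected factor at such a step is $1-P_X/2+\theta P_Y/2\le1$.

On $\mathcal E_1$ we have $X<M$, since each increment of $X$ stalls a new window. Suppose that $l_x$ is not calm and window $x$ is never stalled. Consider the skip ending the round in which $e_x$ starts. The window is open, and no heavy task is running on the pool. Long tasks of the visit with total weight above $\theta q^\circ\ge\theta q_k$ are still unstarted, so this skip is critical.

Hence $Y\ge g/2-M\ge g/4$ on $\mathcal E_1$. Using $1+y\ge2^y$ on $[0,1]$, the final value of $Z$ is at least $2^{-M+\theta g/8}=2^M$. Markov's inequality proves (c).

*(d) $\Pr[\mathcal E_2]\le2^{-M}$.* Suppose the visit begins in an epoch at most $L$, and follow it while the epoch is unchanged. At each such step $k$, its ready calm tasks have total weight at most $F\theta q_k$. In epoch $0$ this holds because $gw\le g\theta F^{-L}q_k\le\theta q_k$. In the other epochs the total is at most $\theta q^\circ$ by construction, and $q^\circ\le Fq_k$.

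Among these steps, let $X'$ count the dispatches of calm tasks made while skip is eligible, and let $Y'$ count the skips. When skip is eligible, the corresponding probabilities satisfy $P_{X'}\le F\theta P_{Y'}$. Thus
$$Z'=2^{X'}(1-F\theta)^{Y'}$$
is a supermartingale starting at $1$.

On $\mathcal E_2$, Proposition 6(1) gives $X'\ge g/2-M\ge g/4$. Each skip advances the clock by at least $1$, so $Y'\le Mg$. Using $1-y\ge4^{-y}$ on $[0,1/2]$, the final value of $Z'$ is at least
$$2^{g/4}\,4^{-F\theta Mg}=2^{g/8}\ge2^M.$$
Markov's inequality proves (d).

*(e) Counting.* Outside an event of probability $2mp\,2^{-M}$, every short visit contains a step at which the epoch of its stage increases. By Proposition 6(2), each stage then has at most $2M(L+1)=m/2$ short visits. Proposition 6(3) gives $f/\mathrm{OPT}\ge p/(24L+30)$. The theorem follows for a small enough $c$. ∎

By a union bound, the best of $\exp(\frac c2n^{1/4-\varepsilon})$ samples obeys the same lower bound with probability tending to $1$.

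The dependence on $p$ is optimal for $\log n\le p\le n^{1/4-\varepsilon}$ and fixed $r$. Indeed, multiply all scores in Proposition 4, including the skip scores, by a large constant. Sampling mode then executes the plan with probability arbitrarily close to $1$, and Proposition 5 gives the ratio $O(p)$.

## V. General Skip Rules

### A. Orbit-Blind Policies

The *orbit history* of a rollout lists the earlier actions with each task replaced by its orbit. It also records the number of ready tasks in each orbit at every step so far. This history determines the clock and the state of every pool.

**Definition 2.** A policy is *orbit-blind* if, at every step, it chooses the skip score and one score per (orbit, pool) pair as a function of the unnumbered instance and the orbit history.

This includes equivariant static scores with any skip sequence, monotone or not. It also includes the auto-regressive variant described in [1, Appendix B], whose only dynamic features describe pools.

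**Theorem 3.** *Let $\kappa\ge4$ and $p\ge1$ be integers, put $d=2\kappa^2$, and let $m\ge\kappa p$ be a multiple of $\kappa$. There is a dedicated instance with $p$ pools, unit capacities, unit demands and at most $md^{\,p}$ tasks such that:*

1. *Every rollout satisfies $f\le p\cdot\mathrm{OPT}$.*
2. *Every orbit-blind policy satisfies $f\ge(1-3/\kappa)\,p\cdot\mathrm{OPT}$ with probability at least $1-pe^{-m}$.*

*In Sampling mode the probability is over the rollout. In Greedy mode it is over a uniformly random numbering of the tasks, so some numbering attains the bound.*

*Proof.* Take $m$ complete $d$-ary trees with $p$ levels, with edges directed from children to parents and the leaves at level $1$. Level $j$ has $N_j=md^{\,p-j}$ tasks of duration $d^{\,j-1}$, all on pool $j$. The orbits are the levels, and each pool has work $W=md^{\,p-1}$.

Some task is always running, so $f\le pW\le p\cdot\mathrm{OPT}$. This proves (1). Pipelining the trees level by level gives $\mathrm{OPT}\le(m+p-1)W/m\le(1+1/\kappa)W$.

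*(a) The tasks of each level $j<p$ start in uniformly random order.* Fix distinct level-$j$ tasks $v_1,\dots,v_k,a,b$. Let $\sigma$ exchange the subtrees rooted at $a$ and $b$ and fix all other tasks. It preserves all edges except possibly those from $a$ and $b$ to their parents.

Consider a rollout prefix whose level-$j$ dispatches are $v_1,\dots,v_k,a$ and which ends with $a$. Apply $\sigma$ to all its actions. In Greedy mode, also transport the numbering by $\sigma$, which preserves its distribution.

Before the last action, neither $a$ nor $b$ has started. Their parents are therefore not ready in either prefix, and $\sigma$ maps ready sets to ready sets at every step. The two prefixes have the same orbit history, the same scores and the same probability.

This correspondence is a bijection. Given $v_1,\dots,v_k$, the tasks $a$ and $b$ are thus equally likely to start next, which proves (a).

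*(b) Consecutive levels barely overlap.* Put $\delta=1/\kappa$, and let $\tau_j$ be the start time of the $(1-\delta)N_j$-th task of level $j$. For $j<p$, the first $(1-\delta)N_j$ tasks to start form a uniformly random subset of level $j$. This subset contains all children of a given set of $\delta N_{j+1}$ parents with probability at most
$$(1-\delta)^{d\delta N_{j+1}}\le e^{-2N_{j+1}}.$$
There are at most $2^{N_{j+1}}$ sets of parents, and $N_{j+1}\ge m$. So, outside an event of probability $pe^{-m}$, fewer than $\delta N_{j+1}$ tasks of level $j+1$ start by time $\tau_j$, for every $j<p$.

Pool $j+1$ runs one task at a time, so $\tau_{j+1}-\tau_j\ge(1-2\delta)W$. Also $\tau_1\ge(1-\delta)N_1-1\ge(1-2\delta)W$. Hence $f\ge(1-2\delta)pW$, and (2) follows. ∎

For fixed $p$, letting $\kappa$ grow shows that the trivial factor $p$ cannot be improved. Taking $\kappa=4$, $p=\lfloor\frac1{10}\log_2n\rfloor$ and $m=4\lfloor\sqrt n/4\rfloor$ gives a ratio $\Omega(\log n)$ with at most $n$ tasks.

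### B. The Role of the Assumptions

*Monotonicity.* The loss on $\mathcal R(m,p)$ is caused by the monotone skip rule. Give position $1$ score $0$ and all other positions score $2$. Let the skip score be $1$, except that it drops to $-1$ for one step at each of the times $0,3,\dots,3(m-1)$, after the ready tasks of score $2$ have started. Greedy mode then admits one chain every three time units and attains the bound in (2).

*Symmetry.* Non-invariant scores can be optimal by [1, Theorem 1(3)]. Distinguishing features such as those in [3], [4] make such scores possible.

*The single pass.* A policy that sees the status of every individual task can score each action by the negative of the best makespan still reachable after it. This rule is equivariant as a function of the full state, and it is optimal because an optimal schedule is reachable. Our lower bounds therefore separate single-pass scoring from full re-encoding in expressive power.

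## VI. Conclusion

A generation map that reaches an optimal schedule does not by itself give a scheduler without an optimality gap. With equivariant scores, a non-increasing skip rule and a fixed number of resource types, greedy decoding with index ties has worst-case ratio $\Theta(\sqrt n)$. Sampling keeps a polynomial loss even with exponentially many samples in a power of $n$.

Three questions remain. For sampling, our bounds place the exponent between $1/4$ and $1/2$. For greedy decoding with $p=o(\log n)$, they leave a factor of up to $\log\log n$. For non-monotone skip sequences, the ratio lies between $\Omega(\log n)$ and $O(\sqrt n)$, and we do not know whether it is polylogarithmic.
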